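\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Least Number of Hidden Variables for Projected Solutions of Generalized Nash Games with Non-ordered Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A projected solution does not record the coordinates which are orthogonal to the choice sets. We ask whether such hidden coordinates can turn a generalized Nash game with non-ordered preferences into a game with quasi-concave utilities, having the same players and, for every constraint map, the same projected solutions. Let player $i$ have $n_i$ strategy variables and $k_i$ hidden variables. We prove that this is possible for all regular convex preferences if and only if $\sum_{j\neq i}k_j\geq n_i$ for every $i$. In particular, two hidden variables serve any number of players with scalar strategies. Transitivity alone does not lower the threshold, and neither does completeness when the players have a common dimension of at least two. Monotonicity lowers it to exactly $n_i-1$. We also characterize the preferences which admit such a reformulation with concave utilities.
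\end{abstract}

\section{Introduction}
Generalized Nash equilibrium problems (GNEP), which go back to Arrow-Debreu \cite{AD}, describe players who restrict one another's options. Let $\Lambda=\{1,\dots,N\}$ with $N\geq 2$. Player $i$ has a choice set $X_i\subseteq\R^{n_i}$, where $n_i\geq1$, and a constraint map $K_i:X\rightrightarrows\R^{n_i}$, where $X=\prod_iX_i\subseteq\R^n$. We write $y=(y_{-i},y_i)$ to single out his strategy. In an Arrow-Debreu game he maximizes a utility function $u_i$. In the game $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ of Shafer-Sonnenschein \cite{SS} he only has a set $P_i(y)\subseteq\R^{n_i}$ of strategies which he prefers to $y_i$. Such a preference is called non-ordered, since neither completeness nor transitivity is required.

If $K_i(x)$ is allowed to leave $X_i$, there may be no feasible profile at all. For this situation Aussel et al.\ \cite{ASV} introduced projected solutions of Arrow-Debreu games, and further existence theorems were obtained in \cite{BC,CC1}. Sultana-Valecha \cite{SV} extended the notion to $\Gamma$. They call $x\in X$ a \emph{projected solution} if it is the point of $X$ nearest to some $y$ satisfying
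\begin{equation}\label{ps}
y_i\in K_i(x)\quad\text{and}\quad P_i(y)\cap K_i(x)=\emptyset\qquad\text{for all } i\in\Lambda .
\end{equation}
They proved existence by means of a quasi-variational inequality (QVI) and by a fixed point argument. Their motivation was that the earlier theorems need utility functions, which non-ordered preferences lack.

On the other hand, a projection can forget coordinates. Identify $X_i$ with $X_i\times\{0\}\subseteq\R^{n_i}\times\R^{k_i}$, and let player $i$ also choose a \emph{hidden} vector from a fixed compact convex set $H_i\subseteq\R^{k_i}$. Then
\begin{equation}\label{lifted}
\Upsilon=(X_i\times\{0\},\;K_i\times H_i,\;u_i)_{i\in\Lambda}
\end{equation}
is an Arrow-Debreu game with non-self constraint map, and its projected solutions are again points of $X$. This suggests a question. \emph{Can continuous quasi-concave utilities $u_i$ be chosen, once for all $X$ and $K$, so that $\Upsilon$ and $\Gamma$ have the same projected solutions? If so, how many hidden variables are needed?}

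The closest earlier results add players. Games in which one player imitates another have been used to encode fixed point problems and variational inequalities \cite{MT,YWY} and jointly convex games \cite[Proposition 3.7]{CC2}. Bueno-Cotrina \cite{BC} rewrite quasi-variational inequalities as GNEP, and Calder\'on-Cotrina \cite[Proposition 3.8]{CC1} let an extra player carry out the projection. Imitating the whole profile costs $n$ additional variables, and we know of no earlier lower bound for such reformulations. We borrow the idea of imitation from these works. We also borrow the idea of a utility which depends on a reference point. It occurs in the proof in \cite{SS} and in the personal equilibrium of \cite{KR}, whose relation to intransitive choice was studied in \cite{GP}.

In this article we answer the question. Put $\kappa=\sum_ik_i$. We show that all preferences which meet the hypotheses of \cite{SV} (the regular ones, defined below) admit a reformulation (\ref{lifted}) if and only if $\kappa-k_i\geq n_i$ for each $i$ (Theorem \ref{main}). The least total number of hidden variables is therefore
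\begin{equation}\label{total}
\max\Big\{\max_{i\in\Lambda}n_i,\ \Big\lceil\frac{n}{N-1}\Big\rceil\Big\}.
\end{equation}
For $N>d$ players with $d$ variables each, this is $d+1$, whereas imitation needs $Nd$. The utilities we construct are concave. The lower bound holds for all continuous quasi-concave utilities, even if the preferences are transitive and one asks only that $\Upsilon$ have no spurious solutions. We then find the thresholds for monotone preferences (Theorem \ref{monotone}), for individual linear preferences (Theorem \ref{linear}) and for complete preferences (Theorem \ref{complete}). In the last result one exceptional case is determined only up to one variable. Finally, a reformulation with concave utilities exists precisely when the variational reformulation of \cite{SV} loses no solutions, and we characterize when that happens (Theorem \ref{exact}).

\section{Preliminaries}
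Norms are Euclidean, $\R^0=\{0\}$, and $co$ and $cl$ denote convex hull and closure. The nearest point map onto a non-empty closed convex set $X$ is $Pr_X$. For upper and lower semi-continuous (u.s.c., l.s.c.) maps, Berge's maximum theorem and Kakutani's theorem we refer to \cite{AB}.

A profile $P=(P_i)_{i\in\Lambda}$ of maps $P_i:\R^n\rightrightarrows\R^{n_i}$ will be called
\begin{itemize}
\item \emph{admissible}, if each $P_i$ is l.s.c.\ with open values and $y_i\notin co(P_i(y))$ for all $y$;
\item \emph{regular}, if each $P_i$ has open graph and convex values, $y_i\notin P_i(y)$ for all $y$, and $y_i\in cl(P_i(y))$ whenever $P_i(y)\neq\emptyset$.
\end{itemize}
Regular profiles are admissible, and they meet the assumptions on preferences in every theorem of \cite{SV}. Following that paper, put
\begin{align*}
\mathcal N_i(y)&=\{t\in\R^{n_i}\,|\,\ip{t}{z-y_i}\leq0\text{ for all }z\in co(P_i(y))\},\\
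T_i(y)&=co\{t\in\mathcal N_i(y)\,|\,\norm t=1\},\qquad T=\textstyle\prod_iT_i .
\end{align*}
By a \emph{product set} we mean $C=\prod_iC_i$ with each $C_i\subset\R^{n_i}$ non-empty, compact and convex. Let $NE(P,C)$ be the set of $y\in C$ with $P_i(y)\cap C_i=\emptyset$ for all $i$. Let $VI(T,C)$ be the set of $y\in C$ such that, for all $i$,
\begin{equation}\label{vi}
\exists\,t\in T_i(y)\ \text{ with }\ \ip{t}{z-y_i}\geq0\ \text{ for all }z\in C_i .
\end{equation}

\begin{lemma}\label{T}\cite[Lemma 2.2 and Theorem 3.1]{SV}
If $P$ is admissible, then each $T_i$ is u.s.c.\ with non-empty compact convex values in the unit ball, and $VI(T,C)\subseteq NE(P,C)$ for every product set $C$.
\end{lemma}

\subsection{Tools Required for Utility Reformulation}
Our utilities will be infima of affine functions. We need the following form of Danskin's rule \cite{Da}.

\begin{lemma}\label{danskin}
Let $\phi_\alpha$ be affine functions on $\R^d$ whose gradients $g_\alpha$ are bounded, and let $\phi=\inf_\alpha\phi_\alpha$ be finite at $z_0$. Suppose $G$ is a non-empty compact convex set such that:
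\begin{itemize}
\item[(a)] each $g\in G$ equals $g_\alpha$ for some $\alpha$ with $\phi_\alpha(z_0)=\phi(z_0)$;
\item[(b)] $\operatorname{dist}(g_{\alpha_j},G)\to0$ whenever $\phi_{\alpha_j}(z_0)\to\phi(z_0)$.
\end{itemize}
Then $z_0$ maximizes $\phi$ on a convex set $C\ni z_0$ if and only if some $g\in G$ satisfies $\ip{g}{z-z_0}\leq0$ for all $z\in C$.
\end{lemma}
\begin{proof}
The function $\phi$ is finite, concave and Lipschitz. By the optimality condition \cite[Theorem 27.4]{Ro}, it is enough to show that its superdifferential at $z_0$ is $G$. It contains $G$ by (a). Conversely, let $g$ be a supergradient and $\xi\in\R^d$. Choose $\alpha_j$ with $\phi_{\alpha_j}(z_0+\xi/j)\leq\phi(z_0+\xi/j)+j^{-2}$. Then $\phi_{\alpha_j}(z_0)\to\phi(z_0)$ and
$$\ip{g}{\xi}\geq j\big(\phi(z_0+\xi/j)-\phi(z_0)\big)\geq\ip{g_{\alpha_j}}{\xi}-1/j .$$
By (b), $\ip g\xi\geq\min_{g'\in G}\ip{g'}{\xi}$. As $\xi$ is arbitrary, $g\in G$.
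\end{proof}

The next lemma is needed only for Theorem \ref{complete}. It belongs to the family of parametrized Borsuk-Ulam theorems \cite{Do,SSST}. The twisting of the tangent bundle allows one more equation than a single sphere would.

\begin{lemma}\label{BU}
Let $M\subset\R^d$ be a smooth closed connected oriented manifold of dimension $2m\geq2$ with Euler characteristic $\chi(M)\neq0$. Let $V_a$ be its tangent space at $a$, and let $\Sigma=\{(a,x)\,|\,a\in M,\ x\in V_a,\ \norm x=1\}$. Assume that:
\begin{itemize}
\item[(a)] $H\subset\R^q$ is non-empty compact convex, and $\pi:\R^q\to\R^{2m}$ is linear;
\item[(b)] $B:\Sigma\times H\rightrightarrows H$ is u.s.c.\ with non-empty compact convex values.
\end{itemize}
Then there are $(a,x)\in\Sigma$ and $h^\pm\in H$ with $h^\pm\in B(a,\pm x,h^\pm)$ and $\pi h^+=\pi h^-$.
\end{lemma}
\begin{proof}
By Cellina's theorem \cite{Ce}, every neighbourhood of the graph of $B$ contains the graph of a continuous function $\Sigma\times H\to H$. Extend such a function to $\Sigma\times\R^q$ by means of $Pr_H$, and approximate it uniformly by a smooth one. Since the graph of $B$ is compact, it suffices to prove the assertion with $B$ replaced by a bounded smooth function $F:\Sigma\times\R^q\to\R^q$ and with $h^\pm\in\R^q$.

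Write $\pi=(\pi',\pi'')$ with values in $\R^{2m-1}\times\R$. On $W=\Sigma\times\R^q\times\R^q$ define
$$\Psi(a,x,h^+,h^-)=\big(h^+-F(a,x,h^+),\ h^--F(a,-x,h^-),\ \pi'(h^+-h^-)\big)$$
and $g=\pi''(h^+-h^-)$. Suppose that $g\neq0$ on $\Psi^{-1}(0)$. Since $\Psi$ is proper, this persists under uniformly small perturbations of $\Psi$. The map $\Psi$ is equivariant for the free involution $\tau(a,x,h^+,h^-)=(a,-x,h^-,h^+)$ of $W$ and the linear involution $(\alpha,\beta,\gamma)\mapsto(\beta,\alpha,-\gamma)$ of the target. Equivariant maps are sections of a vector bundle over $W/\tau$. By transversality \cite{Hi}, we may therefore perturb $\Psi$ equivariantly so that $0$ is a regular value.

Now $Z=\Psi^{-1}(0)$ is a closed manifold of dimension $(4m-1)-(2m-1)=2m$. It is orientable, having trivial normal bundle in the orientable manifold $W$. As $g\circ\tau=-g$, the set $Z^+=Z\cap\{g>0\}$ is a union of components of $Z$ and contains one point of each orbit in $Z$. Let $p:Z^+\to M$ be the projection. The pull-back of the tangent bundle under $p$ has the nowhere zero section $x$, so its Euler number $\deg(p)\chi(M)$ vanishes. Hence $\deg p=0$, and $p^{-1}(a)$ has an even number of points for a regular value $a$. For this $a$ the fibre $W_a$ of $W\to M$ is transverse to $Z=Z^+\cup\tau Z^+$. Thus $\Psi|_{W_a}$ has an even number of orbits of zeros, all of them regular.

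Let $A:V_a\to\R^{2m-1}$ be a linear surjection. The equivariant map $\Psi_0=(h^+,h^-,Ax)$ on $W_a$ has exactly one orbit of zeros, and these zeros are regular. The straight homotopy from $\Psi|_{W_a}$ to $\Psi_0$ is equivariant. Its zero set is compact, because its first two components differ from $(h^+,h^-)$ by a bounded amount. The parity of the number of zeros of a transverse section over $W_a/\tau$ is invariant under such homotopies, and we have a contradiction.
\end{proof}

\section{Utility Reformulation of GNEP with Non-ordered Preferences}
A \emph{constraint system} $(X,K)$ consists of non-empty closed convex sets $X_i\subseteq\R^{n_i}$ and maps $K_i:X\rightrightarrows\R^{n_i}$ with non-empty compact convex values. We write $K=\prod_iK_i$.

Let $k=(k_i)_{i\in\Lambda}$ be non-negative integers with sum $\kappa$. A \emph{lift of size $k$} is a family $L=(H_i,u_i)_{i\in\Lambda}$ such that, with $H=\prod_iH_i$:
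\begin{itemize}
\item[(a)] $H_i\subseteq\R^{k_i}$ is non-empty compact convex;
\item[(b)] $u_i:\R^n\times H\to\R$ is continuous, and $u_i(y,h)$ is quasi-concave in $(y_i,h_i)$.
\end{itemize}
The lift is \emph{concave} if each $u_i$ is concave in $(y_i,h_i)$. It is \emph{sound} for $P$ if, for every constraint system, each projected solution of (\ref{lifted}) is a projected solution of $\Gamma$. It is \emph{exact} for $P$ if the two sets of projected solutions always coincide. A numerical representation of $P$ by continuous quasi-concave utilities is thus an exact lift of size $0$.

For a product set $C$, let $E(L,C)$ consist of those $y$ for which some $(y,h)$ is a Nash equilibrium of the utilities $u_i$ on the strategy sets $C_i\times H_i$. The point of $X\times\{0\}$ nearest to $(y,h)$ is $(Pr_X(y),0)$. Hence the projected solutions of $\Gamma$, of $QVI(T,K)$ and of $\Upsilon$, in the sense of \cite{ASV,SV}, are the points $x\in X$ which belong respectively to
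$$Pr_X\big(NE(P,K(x))\big),\qquad Pr_X\big(VI(T,K(x))\big),\qquad Pr_X\big(E(L,K(x))\big).$$
For $X=C$ and $K\equiv C$ the three solution sets are $NE(P,C)$, $VI(T,C)$ and $E(L,C)$. Consequently, an inclusion between projected solutions holds for all constraint systems if and only if the corresponding inclusion between these sets holds for all product sets. In particular, $L$ is sound if and only if $E(L,C)\subseteq NE(P,C)$ for all $C$, and exact if and only if equality always holds.

\subsection{Sufficient Conditions for Utility Reformulation}
We say that player $i$ has a \emph{reference of dimension $m$} if there are continuous functions $r_i:\R^{n_i}\to\R^m$ and $v_i:\R^{n-n_i}\times\R^m\times\R^{n_i}\to\R$, with $v_i$ concave in its last argument, such that for all $y\in\R^n$ and all compact convex $C_i\ni y_i$,
\begin{equation}\label{ref}
y_i\text{ maximizes }v_i(y_{-i},r_i(y_i),\cdot)\text{ on }C_i\iff\text{(\ref{vi}) holds.}
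\end{equation}
The reference $r_i(y_i)$ has to stay fixed when player $i$ deviates, so it must be reported by his rivals. It is enough to report one sum of all the references, because each player can subtract the terms belonging to the others. This device is familiar from hat guessing puzzles \cite{BHKL}.

\begin{lemma}\label{code}
Suppose $P$ is admissible and, for each $i\in\Lambda$:
\begin{itemize}
\item[(a)] player $i$ has a reference of dimension $m_i$;
\item[(b)] $\kappa-k_i\geq m_i$.
\end{itemize}
Then there is a concave lift $L$ of size $k$ with $E(L,C)=VI(T,C)$ for every product set $C$.
\end{lemma}
\begin{proof}
We first make $r_i$ bounded. Let $\theta(w)=w/(1+\norm w)$, a homeomorphism of $\R^{m_i}$ onto its open unit ball. The function $\mu(w)=\max\{|v_i(a,w,z)|:\norm a,\norm z\leq\norm w\}$ is continuous. Put
$$\tilde v_i(a,\theta(w),z)=\frac{v_i(a,w,z)}{(1+\norm w)(1+\mu(w))},\qquad \tilde v_i(a,\omega,z)=0\ \text{ if }\norm\omega\geq1 .$$
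The fraction has modulus at most $1/(1+\norm w)$ when $\norm a,\norm z\leq\norm w$, so $\tilde v_i$ is continuous. It is concave in $z$, and the pair $(\theta\circ r_i,\tilde v_i)$ satisfies (\ref{ref}). We may thus assume that every $r_i$ is bounded.

By (b), there is a linear isometric embedding $A_i:\R^{m_i}\to\R^\kappa=\prod_j\R^{k_j}$ with range in $\{h\,|\,h_i=0\}$. Define
$$c(y)=\sum_{l\in\Lambda}A_lr_l(y_l),\qquad \omega_i(y,h)=A_i^\top\Big(h-\sum_{l\neq i}A_lr_l(y_l)\Big).$$
The $i$-th block $c_i(y)$ of $c(y)$ does not depend on $y_i$, and $\omega_i$ does not depend on $(y_i,h_i)$. Moreover, $\omega_i(y,c(y))=r_i(y_i)$. Let $H_i$ be a closed ball containing the range of $c_i$, and set
$$u_i(y,h)=v_i\big(y_{-i},\omega_i(y,h),y_i\big)-\norm{h_i-c_i(y)}^2 .$$
This is a concave lift. A point $(y,h)\in C\times H$ is a Nash equilibrium if and only if $h=c(y)$ and each $y_i$ maximizes $v_i(y_{-i},\omega_i(y,h),\cdot)$ on $C_i$. By (\ref{ref}), this means that $h=c(y)$ and $y\in VI(T,C)$.
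\end{proof}

\begin{theorem}\label{upper}
Suppose $P$ is admissible and $\kappa-k_i\geq n_i$ for each $i\in\Lambda$. Then there is a concave lift of size $k$ such that $\Upsilon$ and $QVI(T,K)$ have the same projected solutions for every constraint system. In particular, this lift is sound for $P$.
\end{theorem}
\begin{proof}
Let $r_i(y_i)=y_i$ and
\begin{equation}\label{v}
v_i(a,w,z)=\inf\big\{\norm{(a,w)-b}-\ip{t}{z-w}\ \big|\ b\in\R^n,\ t\in T_i(b)\big\}.
\end{equation}
The terms are affine in $z$, uniformly Lipschitz in $(a,w,z)$, and at least $-\norm{z-w}$. Hence $v_i$ is finite, continuous and concave in $z$. For $(a,w)=y$ and $z=y_i$, the term indexed by $(b,t)$ has value $\norm{y-b}$ and gradient $-t$. Since $T_i$ is u.s.c., Lemma \ref{danskin} applies with $G=-T_i(y)$ and gives (\ref{ref}). Now use Lemmas \ref{code} and \ref{T}.
\end{proof}

\subsection{Necessary Conditions for Utility Reformulation}
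Fix a lift $L$ and a player $i$. Let
$$B(y,h)=\prod_{j\in\Lambda}\operatorname*{argmax}_{h_j'\in H_j}u_j\big(y,(h_{-j},h_j')\big)$$
be the best reply map in the hidden variables. For $a\in\R^{n-n_i}$ and $\eta\in H_{-i}=\prod_{j\neq i}H_j$, put
$$U_{a,\eta}(z)=\max_{h_i\in H_i}u_i\big((a,z),(\eta,h_i)\big).$$
By Berge's theorem and quasi-concavity, $B$ is u.s.c.\ with non-empty compact convex values, and $U_{a,\eta}(z)$ is continuous in $(a,\eta,z)$. Further, $U_{a,\eta}$ is quasi-concave, and it is concave if $L$ is concave.

\begin{lemma}\label{reveal}
Suppose $L$ is sound for an admissible profile $P$. Let $y=(a,x)$ with $x\in\R^{n_i}$, let $h\in B(y,h)$, and write $U=U_{a,h_{-i}}$.
\begin{itemize}
\item[(a)] For each $z\in P_i(y)$ there is $z'\in(x,z]$ with $U(z')>U(x)$.
\item[(b)] Let $V\ni x$ be a linear subspace with $2x\in cl(P_i(y)\cap V)$. Then $U(x)\geq U(0)$, and the set $S=\{z\in V\,|\,U(z)>U(0)\}$ is non-empty and contains no point $-\lambda x$ with $\lambda\geq0$.
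\end{itemize}
\end{lemma}
\begin{proof}
To prove (a), take $C_i=[x,z]$ and $C_j=\{y_j\}$ for $j\neq i$. Note that $u_i(y,h)=U(x)$. If there were no such $z'$, then $(y,h)$ would be a Nash equilibrium on $\prod_j(C_j\times H_j)$. Since $y\notin NE(P,C)$, this contradicts soundness.

To prove (b), take $z_l\in P_i(y)\cap V$ with $z_l\to2x$. By (a), there are $z_l'\in(x,z_l]$ with $U(z_l')>U(x)$. The point $x$ lies between $z_l'$ and $2x-z_l$, so quasi-concavity gives $U(x)\geq U(2x-z_l)$. In the limit, $U(x)\geq U(0)$. Therefore $z_l'\in S$, and $cl(S)$ meets $[x,2x]$. The set $S$ is convex and open in $V$. If it contained $-\lambda x$ with $\lambda\geq0$, it would thus contain $0$, which is impossible.
\end{proof}

The following result bounds the number of hidden variables from below. The hidden game may have many equilibria, and we do not assume that they can be selected continuously.

\begin{theorem}\label{lower}
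Let $P$ be admissible and $i\in\Lambda$. Suppose there are $a\in\R^{n-n_i}$ and a linear subspace $V\subseteq\R^{n_i}$ such that
\begin{equation}\label{out}
2x\in cl\big(P_i(a,x)\cap V\big)\quad\text{for all }x\in V\text{ with }\norm x=1 .
\end{equation}
Then every sound lift for $P$ satisfies $\kappa-k_i\geq\dim V$.
\end{theorem}
\begin{proof}
Suppose that a sound lift has $\kappa-k_i<\dim V$. For $\eta\in H_{-i}$, put $S(\eta)=\{z\in V\,|\,U_{a,\eta}(z)>U_{a,\eta}(0)\}$. The map $S$ has convex values, and its graph is open in $H_{-i}\times V$. The set
$$Z=\{h_{-i}\,|\,h\in B((a,x),h)\text{ for some unit vector }x\in V\}$$
is compact, and $S$ has non-empty values on $Z$ by Lemma \ref{reveal}(b). A partition of unity gives a continuous selection of $S$ on $Z$. Every $V$-valued function which is uniformly close enough to it on $Z$ is again a selection. By the Weierstrass theorem, we can therefore take a polynomial map $s:\R^{\kappa-k_i}\to V$ with $s(\eta)\in S(\eta)$ for $\eta\in Z$. The range of $s$ has measure zero in $V$. After subtracting a small constant, we may assume in addition that $s$ has no zeros.

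Put $x(h)=-s(h_{-i})/\norm{s(h_{-i})}$. By Kakutani's theorem, some $h\in H$ satisfies $h\in B((a,x(h)),h)$. Then $h_{-i}\in Z$, so $S(h_{-i})$ contains $s(h_{-i})$, which is a negative multiple of $x(h)$. This contradicts Lemma \ref{reveal}(b).
\end{proof}

We next determine when no solutions are lost. Condition (a) below weakens the sufficient condition of \cite[Theorem 3.2]{SV} to one which is also necessary.

\begin{theorem}\label{exact}
For an admissible profile $P$ the following are equivalent:
\begin{itemize}
\item[(a)] for all $i$, $y$ and $z\in co(P_i(y))$, the segment $(y_i,z]$ contains points of $P_i(y)$ arbitrarily close to $y_i$;
\item[(b)] $\Gamma$ and $QVI(T,K)$ have the same projected solutions for every constraint system;
\item[(c)] $P$ has an exact concave lift of some size.
\end{itemize}
These conditions hold for every regular profile.
\end{theorem}
\begin{proof}
Assume (a), and let $y\in NE(P,C)$. We verify (\ref{vi}). If $P_i(y)=\emptyset$, take $t=0$. Otherwise, consider the open convex set $G=y_i+\bigcup_{\lambda>0}\lambda\big(co(P_i(y))-y_i\big)$. If $C_i$ met $G$, it would contain an initial piece of a segment $[y_i,z]$ with $z\in co(P_i(y))$, and so it would meet $P_i(y)$. Hence a hyperplane separates $G$ from $C_i$. As $y_i\in cl(G)\cap C_i$, we obtain a unit vector $t$ with $\ip{t}{z-y_i}\leq0$ on $G$ and $\ip{t}{z-y_i}\geq0$ on $C_i$. Then $t\in T_i(y)$. Together with Lemma \ref{T}, this proves (b). By Theorem \ref{upper}, (b) implies (c).

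Assume (c), and suppose (a) fails. Then there are $i$, $y$, $z\in co(P_i(y))$ and $\epsilon>0$ such that $C_i=[y_i,y_i+\epsilon(z-y_i)]$ misses $P_i(y)$. With $C_j=\{y_j\}$ for $j\neq i$, we have $y\in NE(P,C)=E(L,C)$. So there is $h\in B(y,h)$ such that $y_i$ maximizes the concave function $U=U_{y_{-i},h_{-i}}$ on $C_i$. Write $z$ as a convex combination of finitely many $z_l\in P_i(y)$. By Lemma \ref{reveal}(a) and concavity, $U(y_i+\lambda(z_l-y_i))>U(y_i)$ for every $l$ and all small $\lambda>0$. By concavity, the same holds with $z$ in place of $z_l$, a contradiction.

Finally, let $P$ be regular. A non-empty $P_i(y)$ is open and convex with $y_i$ in its closure, so $(y_i,z]\subseteq P_i(y)$ for each $z\in P_i(y)$. Thus (a) holds.
\end{proof}

\section{Existence of Lifts of a Prescribed Size}
In this section we combine the two bounds. By Theorem \ref{exact}, the lift of Lemma \ref{code} is exact whenever $P$ is regular. A profile is \emph{transitive} if $z\in P_i(a,x)$ and $z'\in P_i(a,z)$ always imply $z'\in P_i(a,x)$.

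\begin{theorem}\label{main}
For any size $k$ the following are equivalent:
\begin{itemize}
\item[(a)] $\kappa-k_i\geq n_i$ for each $i\in\Lambda$;
\item[(b)] every admissible profile has a sound concave lift of size $k$;
\item[(c)] every regular profile has an exact concave lift of size $k$;
\item[(d)] every regular transitive profile has a sound lift of size $k$.
\end{itemize}
The least $\kappa$ among these sizes is given by (\ref{total}).
\end{theorem}
\begin{proof}
Theorems \ref{upper} and \ref{exact} show that (a) implies (b) and (c), and each of these implies (d).

Assume (d). Let $O_i$ be the open ball of radius $1/2$ about $0$ in $\R^{n_i}$. Put
$$P_i(a,x)=\{x+\lambda(x-b)\,|\,\lambda>0,\ b\in O_i\}\quad\text{if }\norm x>1/2,$$
and $P_i(a,x)=\emptyset$ otherwise. Each non-empty value is an open convex cone with apex $x$ which does not contain $x$. The graph is open, being the union over $\lambda>0$ of the sets defined by $\norm x>1/2$ and $x-(z-x)/\lambda\in O_i$. So $P$ is regular. Further, $z\in P_i(a,x)$ if and only if $\norm x>1/2$ and $x\in\mu z+(1-\mu)O_i$ for some $\mu\in(0,1)$. If also $z\in\mu'z'+(1-\mu')O_i$, then $x\in\mu\mu'z'+(1-\mu\mu')O_i$. So $P$ is transitive. Finally, $2x\in P_i(a,x)$ when $\norm x=1$. Theorem \ref{lower} with $V=\R^{n_i}$ now gives (a).

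For a given $\kappa$, condition (a) asks for integers $0\leq k_i\leq\kappa-n_i$ with sum $\kappa$. They exist if and only if $\kappa\geq\max_in_i$ and $N\kappa-n\geq\kappa$. This yields (\ref{total}).
\end{proof}

A profile is \emph{monotone} if $P_i(y)$ always contains each $z$ which exceeds $y_i$ in every coordinate. This assumption saves exactly one variable in each inequality.

\begin{theorem}\label{monotone}
For any size $k$ the following are equivalent:
\begin{itemize}
\item[(a)] $\kappa-k_i\geq n_i-1$ for each $i\in\Lambda$;
\item[(b)] every regular monotone profile has an exact concave lift of size $k$;
\item[(c)] every regular monotone profile has a sound lift of size $k$.
\end{itemize}
\end{theorem}
\begin{proof}
For a player $i$, let $e=(1,\dots,1)\in\R^{n_i}$, and decompose $x\in\R^{n_i}$ as $x=r_i(x)+s(x)e$ with $r_i(x)\in e^\perp\cong\R^{n_i-1}$.

Assume (a), and let $P$ be regular and monotone. By Lemma \ref{code}, it suffices to find $v_i$ satisfying (\ref{ref}) with this $r_i$. By monotonicity, the vectors in $\mathcal N_i(y)$ have non-positive coordinates, so $\ip te\leq-1$ on $T_i(y)$. The convex set
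$$F(y)=\{t\in\mathcal N_i(y)\,|\,\ip te=-1\}$$
is the image of $T_i(y)$ under $t\mapsto t/|\ip te|$. Thus $F$ is u.s.c.\ with non-empty compact convex values in the unit ball, and (\ref{vi}) is unchanged if $T_i$ is replaced by $F$.

Let $f(\sigma)=2\sigma-\sqrt{1+\sigma^2}$, so that $1<f'<3$ and $f''<0$. For $w\in e^\perp$ define
$$v_i(a,w,z)=\inf\big\{\norm{(a,w)-(b_{-i},r_i(b_i))}+f(\sigma)-f'(\sigma)\ip{t}{z-w-\sigma e}\big\},$$
where the infimum is over $b\in\R^n$ and $t\in F(b)$, and $\sigma$ stands for $s(b_i)$. The terms are affine in $z$ and uniformly Lipschitz in $(a,w,z)$. At $(a,w,z)=(y_{-i},r_i(y_i),y_i)$, a term has gradient $-f'(\sigma)t$ in $z$ and value
$$\norm{(y_{-i},r_i(y_i))-(b_{-i},r_i(b_i))}+\big[f(\sigma)+f'(\sigma)(s(y_i)-\sigma)\big].$$
The bracket is strictly decreasing for $\sigma<s(y_i)$ and strictly increasing for $\sigma>s(y_i)$. Hence the infimum at this point is $f(s(y_i))$, it is attained at $b=y$, and $b\to y$ along every minimizing sequence. It follows that $v_i$ is finite, continuous and concave in $z$, and that Lemma \ref{danskin} applies with $G=-f'(s(y_i))F(y)$. This gives (\ref{ref}) and proves (b). Clearly, (b) implies (c).

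Assume (c). The vector $p_i(x)=e+r_i(x)/(1+\norm{r_i(x)})$ has positive coordinates, so the maps $P_i(a,x)=\{z\,|\,\ip{p_i(x)}{z-x}>0\}$ form a regular monotone profile. For a unit vector $x\in e^\perp$ we have $\ip{p_i(x)}{x}=1/2$, whence $2x\in P_i(a,x)$. Theorem \ref{lower} with $V=e^\perp$ gives (a).
\end{proof}

The two bounds also meet for individual profiles, and every threshold between $0$ and $n_i$ occurs.

\begin{theorem}\label{linear}
For each $i\in\Lambda$, let $P_i(y)=\{z\,|\,\ip{D_iy_i}{z-y_i}>0\}$, where either
\begin{itemize}
\item[(a)] $D_i$ is a skew-symmetric matrix of rank $m_i$, or
\item[(b)] $D_i$ is a symmetric matrix with exactly $m_i$ positive eigenvalues, counted with multiplicity.
\end{itemize}
If $\kappa-k_i\geq m_i$ for all $i$, then $P$ has an exact concave lift of size $k$. Otherwise, it has no sound lift of size $k$.
\end{theorem}
\begin{proof}
The profile is regular. Write $D_i=R_i-Q_i$, with $Q_i=0$ in case (a), and with $R_i,Q_i$ the positive and negative parts of $D_i$ in case (b). The range $V$ of $R_i$ has dimension $m_i$. Put $r_i(y_i)=R_iy_i\in V$ and $v_i(a,w,z)=\ip wz-\frac12\ip{Q_iz}{z}$. For $w=r_i(y_i)$, the gradient of this concave function at $z=y_i$ is $D_iy_i$. The set $T_i(y)$ is $\{-D_iy_i/\norm{D_iy_i}\}$ if $D_iy_i\neq0$, and it is the unit ball otherwise. Hence (\ref{ref}) holds and Lemma \ref{code} applies.

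For a unit vector $x\in V$ we have $D_ix\in V\setminus\{0\}$ and $\ip{D_ix}{x}\geq0$. So $2x+\epsilon D_ix\in P_i(a,x)\cap V$ for all $\epsilon>0$, and Theorem \ref{lower} applies.
\end{proof}

We call a profile \emph{complete} if each $P_i(a,\cdot)$ is the strict part of a complete relation with convex upper contour sets, as for the non-transitive consumer of \cite{Sh}. That is, $z\in P_i(a,x)$ implies $x\notin P_i(a,z)$, and the sets
$$W_i(a,x)=\{z\,|\,x\notin P_i(a,z)\}$$
are convex. If $J(a)$ is a skew-symmetric matrix depending continuously on $a$, then
\begin{equation}\label{ssb}
P_i(a,x)=\{z\,|\,\ip{J(a)x}{z}>0\}
\end{equation}
meets the requirements of regularity and completeness, with $W_i(a,x)=\{z\,|\,\ip{J(a)x}{z}\geq0\}$. These are skew-symmetric bilinear preferences of the kind studied in \cite{Fi}.

\begin{theorem}\label{complete}
Assume that $n_i\leq n/2$ whenever $n_i$ is odd and $n_i\geq3$. (This holds, for instance, if all $n_i$ are equal.) For any size $k$ the following are equivalent:
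\begin{itemize}
\item[(a)] $\kappa-k_i\geq n_i$ for each $i\in\Lambda$ with $n_i\geq2$;
\item[(b)] every regular complete profile has an exact concave lift of size $k$;
\item[(c)] every regular complete profile has a sound lift of size $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and let $P$ be regular and complete. In view of (\ref{v}) and Lemma \ref{code}, it suffices to show that a player with $n_i=1$ has a reference of dimension $0$. For such a player, $P_i(y)$ is empty or an open interval with end point $y_i$. Let $O^+$ and $O^-$ be the sets of $y$ for which it is non-empty and lies to the right and to the left of $y_i$, respectively. They are open and disjoint.

Let $(a,x)\in O^+$ and $x'<x$. Since the graph is open, there is $w\in(x',x)$ such that $P_i(a,w)$ contains a point greater than $x$, and hence contains $x$. Thus $w\notin W_i(a,x)$. This set is convex and contains $x$, so $x'\notin W_i(a,x)$. That is, $x\in P_i(a,x')$, and $(a,x')\in O^+$. In the same way, $O^-$ is preserved when $y_i$ increases. Hence the continuous function
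$$\varphi(y)=\min\{1,\operatorname{dist}(y,\R^n\setminus O^+)\}-\min\{1,\operatorname{dist}(y,\R^n\setminus O^-)\},$$
where $\operatorname{dist}(y,\emptyset)=\infty$, is non-increasing in $y_i$. It is positive on $O^+$, where $T_i=\{-1\}$, and negative on $O^-$, where $T_i=\{1\}$. Elsewhere it vanishes, and there $T_i=[-1,1]$. So $v_i(a,z)=\int_0^z\varphi(a,\sigma)\,d\sigma$ satisfies (\ref{ref}). This proves (b), which implies (c).

Assume (c), and fix $i$ with $n_i\geq2$. We give the other players empty preference maps. If $n_i$ is even, then Theorem \ref{linear} with an invertible skew-symmetric $D_i$ gives $\kappa-k_i\geq n_i$.

Let $n_i=2m+1$. Since $S^2\times\R$ is diffeomorphic to $\R^3\setminus\{0\}$, induction shows that $(S^2)^m\times\R$ embeds as an open subset of $\R^{2m+1}$. We obtain a hypersurface $M\subset\R^{n_i}$ diffeomorphic to $(S^2)^m$, with $\chi(M)=2^m$. The sum of the area forms of the factors is a non-degenerate $2$-form on $M$. It defines skew-symmetric $n_i\times n_i$ matrices $J(a)$, continuous in $a\in M$, which vanish on the normal line and map the tangent space $V_a$ onto itself. As $n_i\leq n-n_i$, we may also regard $M$ as a subset of the rivals' space $\R^{n-n_i}$. Extend $J$ continuously to that space with skew-symmetric values, and define $P_i$ by (\ref{ssb}).

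Suppose a sound lift has $\kappa-k_i\leq2m$. Apply Lemma \ref{BU} to the hidden best reply map $B$ and to $\pi h=h_{-i}$, padded with zeros if necessary. We obtain $a\in M$, a unit vector $x\in V_a$ and $h^\pm\in B((a,\pm x),h^\pm)$ with $h^+_{-i}=h^-_{-i}=\eta$. Put $U=U_{a,\eta}$ and $\xi=J(a)x\in V_a\setminus\{0\}$, and let $S=\{z\in V_a\,|\,U(z)>U(0)\}$.

We have $\pm(2x+\epsilon\xi)\in P_i(a,\pm x)\cap V_a$ for all $\epsilon>0$. So Lemma \ref{reveal}(b) applies at both $x$ and $-x$. It shows that $U(\pm x)\geq U(0)$ and that $S$ misses the whole line $\R x$. Also $\pm(x+\xi)\in P_i(a,\pm x)$, so Lemma \ref{reveal}(a) gives $\lambda,\mu>0$ with $x+\lambda\xi\in S$ and $-x-\mu\xi\in S$. The segment joining these two points lies in $S$ and crosses $\R x$. This contradiction proves (a).
\end{proof}

\begin{remark}
At most one player can violate the assumption of Theorem \ref{complete}. For him the inequality $\kappa-k_i\geq n_i$ is still sufficient, and $\kappa-k_i\geq n_i-1$ is necessary by Theorem \ref{linear}. We have not determined which of the two is the threshold.
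\end{remark}

\begin{remark}
By \cite[Theorem 3.5]{CC1}, an Arrow-Debreu game has a projected solution if the choice sets are non-empty closed convex, the constraint maps are continuous with non-empty compact convex values and bounded range, and the utilities are continuous and quasi-concave in the own variable. Through Theorem \ref{upper}, this statement implies both existence results \cite[Theorems 4.1 and 4.2]{SV} for $N\geq2$. There the preferences are only required to be admissible on $Q=\prod_ico(cl(K_i(X)))$. One then restricts the infimum (\ref{v}) to $b\in Q$, which gives (\ref{ref}) for all $y\in Q$.
\end{remark}

\begin{remark}
The lower bounds are not a mere count of dimensions, for they fail if the sets $H_i$ may be unbounded. Take $H_1=H_2=\R$ and no other hidden variables. Let $\gamma=(\gamma_i)_{i\in\Lambda}:\R\to\R^n$ be a continuous surjection, let $v_i$ be given by (\ref{v}), and put
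\begin{align*}
u_1&=v_1(y_{-1},\gamma_1(h_2),y_1)-\big(h_1-h_2-\norm{\gamma_{-1}(h_2)-y_{-1}}\big)^2,\\
u_2&=v_2(y_{-2},\gamma_2(h_1),y_2)-\big(h_2-h_1-\norm{\gamma_1(h_1)-y_1}\big)^2,\\
u_j&=v_j(y_{-j},\gamma_j(h_1),y_j)\qquad(j\geq3).
\end{align*}
Both squares vanish at an equilibrium, and they do so exactly when $h_1=h_2$ and $\gamma(h_1)=y$. Hence $E(L,C)=VI(T,C)$ with two hidden variables in all dimensions. Such coding by space-filling curves is known from the theory of message spaces, where it is excluded by a continuous selection hypothesis \cite{MR}. In Theorem \ref{lower} the usual assumptions of compactness and quasi-concavity already exclude it.
\end{remark}

\end{document}
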